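# An Ergodic Theorem for Stochastic Programs without Summable Minorants, with a Converse in the Convex and Separable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic theorem for random lsc (lower semicontinuous) functions assumes a summable minorant, at least locally. We prove it under a weaker condition, in which the lower bounds come from a finite-dimensional space of summable functions and may have unbounded coefficients. Suppose the probability space is standard and nonatomic, and the function is convex on $\mathbb R^n$ or separable (for instance, continuous in the decision). Then the condition is also necessary for almost sure epi-convergence under all ergodic transformations. For arbitrary Borel random lsc functions on Polish spaces, it characterizes epi-convergence in probability under all identically distributed sampling schemes that obey the scalar weak law.

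## 1 Introduction

A stochastic program can be written as

$$
\text{(1)}\qquad \min\ Ef(x):=\int_\Xi f(\xi,x)\,P(d\xi)\quad\text{over } x\in X,
$$

where

- $(\Xi,\mathcal S,P)$ is a complete probability space,
- $X$ is a Polish space of decisions, usually $\mathbb R^n$,
- $f:\Xi\times X\to\overline{\mathbb R}$ is a *random lsc function*, i.e., it is jointly measurable and lsc in $x$.

The value $\infty$ records the constraints, including those induced by the lack of a feasible recourse. We use the convention $\infty-\infty=\infty$ in sums and integrals. Thus $Ef(x)=\infty$ whenever the positive part of $f(\cdot,x)$ is not summable.

When the data come from a time series, generated by an ergodic measure preserving transformation $\varphi:\Xi\to\Xi$, one minimizes instead

$$
\text{(2)}\qquad E^\nu f(x):=\frac1\nu\sum_{k=1}^\nu f(\varphi^k(\xi),x).
$$

Korf and Wets [1] proved that if $\xi\mapsto\inf f(\xi,\cdot)$ is summable, then for every such $\varphi$ the functions $E^\nu f$ epi-converge almost surely to $Ef$. It is now known that a summable minorant near each point suffices. Even this fails in simple models. Examples are recourse problems with heavy-tailed revenues and induced constraints (Sect. 3) and likelihoods with a vanishing scale parameter (Sect. 4).

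This paper asks for which $f$ the conclusion of [1] is true. We give a sufficient condition that involves only $f$ and $P$. On a standard nonatomic space it is also necessary when $f$ is convex on $\mathbb R^n$ or separable, so in these two classes no weaker hypothesis is possible. The answer differs from the one for independent samples, already for a linear program in one variable (Example 3.2). Some restriction on $f$ is needed for this converse (Proposition 3.3). If one allows a wider class of sampling schemes and asks for convergence in probability, the condition is exact for all Borel random lsc functions on Polish spaces (Theorem 2.4).

## 2 Ergodic Theorem

The lower and upper epi-limits of functions $g^\nu:X\to\overline{\mathbb R}$ are

$$
\text{e-liminf}\,g^\nu(x)=\sup_V\liminf_\nu\inf_V g^\nu,\qquad
\text{e-limsup}\,g^\nu(x)=\sup_V\limsup_\nu\inf_V g^\nu .
$$

Here $V$ runs through the sets containing $x$ in a fixed countable base $\mathcal V$ of nonempty open sets. We write $g^\nu\xrightarrow{e}g$ when both limits equal $g$. For a probability measure $\mu$ on $\Xi$, put $\mu g=\int g\,d\mu$ and $\mu f(x)=\int f(\cdot,x)\,d\mu$. The Euclidean norm is denoted $|\cdot|$.

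**Definition 2.1** (certified levels). *A level $\alpha\in\mathbb R$ is certified on $D\subset X$ if there are a null set $N$, an integer $m$ and a summable $G:\Xi\to\mathbb R^m$ with $EG=0$ such that every $x\in D$ has a nonzero multiplier $(s,\lambda)\in\mathbb R_+\times\mathbb R^m$ satisfying*

$$
\text{(3)}\qquad s(t-\alpha)\ \ge\ |\lambda|+\langle\lambda,G(\xi)\rangle\qquad\text{for all }\xi\notin N\text{ and all real }t>f(\xi,x).
$$

*The set $X_f$ consists of the points having a neighborhood on which some level is certified.*

One can always take $s\in\{0,1\}$. For $s=1$, (3) says that, off $N$,

$$
f(\xi,x)\ge\alpha+|\lambda|+\langle\lambda,G(\xi)\rangle .
$$

For $s=0$, it says that $f(\xi,x)=\infty$ whenever $\xi\notin N$ and $|\lambda|+\langle\lambda,G(\xi)\rangle>0$. The two cases resemble the optimality and feasibility cuts of the L-shaped method [2]. The multipliers need not be bounded, or even measurable, as functions of $x$.

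The condition that replaces the summable minorant is

$$
\text{(C)}\qquad\text{every }x\text{ with }Ef(x)>-\infty\text{ belongs to }X_f .
$$

**Definition 2.2** (separability). *The function $f$ is separable if there are a countable $R\subset X$ and a null set $N_0$ with the following property. For $V$ open, $\xi_1,\dots,\xi_k\notin N_0$ and $t_1,\dots,t_k\in\mathbb R$, if the system $f(\xi_i,x)<t_i$, $i=1,\dots,k$, has a solution in $V$, then it has one in $V\cap R$.*

This is a one-sided version of the notion used in [3]. It holds if $X$ is countable. It also holds if the functions $f(\xi,\cdot)$ are continuous on a fixed closed set and equal to $\infty$ outside it.

We call $f$ *convex* if $X=\mathbb R^n$ and every $f(\xi,\cdot)$ has a convex epigraph. A probability space is *standard nonatomic* if it is isomorphic, modulo null sets, to $[0,1]$ with Lebesgue measure. Its invertible measure preserving transformations form a Polish group $\operatorname{Aut}(P)$; see Sect. 5.

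**Theorem 2.3** (Ergodic Theorem). *Let $f$ be a random lsc function on $\Xi\times X$.*

(a) *For every ergodic measure preserving $\varphi$, almost surely both epi-limits of $E^\nu f$ agree with $Ef$ on $X_f$. If* (C) *holds, then*

$$
E^\nu f\xrightarrow{e}Ef\quad P\text{-a.s.}
$$

(b) *Suppose that $(\Xi,\mathcal S,P)$ is standard nonatomic and that $f$ is convex or separable. Then there is a dense $G_\delta$ set of ergodic $\varphi\in\operatorname{Aut}(P)$ for which, almost surely,*

$$
\text{e-liminf}\,E^\nu f=-\infty\quad\text{on }X\setminus X_f .
$$

*This set contains a conjugate $\theta T\theta^{-1}$ of every ergodic $T\in\operatorname{Aut}(P)$.*

*Hence, under the assumptions of* (b), *condition* (C) *is necessary and sufficient for $E^\nu f\xrightarrow{e}Ef$ to hold almost surely for every ergodic $\varphi$.*

The statement about conjugates shows that (C) remains necessary if one considers only mixing transformations, or only those isomorphic to a given Bernoulli shift.

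The second result needs neither convexity nor separability. A *sampling scheme* is a sequence of random samples $(\xi^{\nu,1},\dots,\xi^{\nu,k_\nu})$, defined on a common probability space, in which every point has law $P$. Let $P^\nu$ be the empirical measure of the $\nu$-th sample. The scheme is *admissible* if $P^\nu g\to Eg$ in probability for every summable $g$. *Epi-convergence in probability* means that every subsequence has a further subsequence that epi-converges almost surely.

**Theorem 2.4.** *Let $\Xi$ be Polish, $P$ a completed Borel probability measure and $f$ a Borel random lsc function. Then* (C) *holds if and only if $P^\nu f\xrightarrow{e}Ef$ in probability for every admissible sampling scheme.*

Both theorems are proved in Sect. 7.

The closest earlier results are the extensions of [1] by Korf and Wets [4], Valadier [5], and Choirat, Hess and Seri [6]. These allow general decision spaces, and also nonergodic transformations, which we do not treat. They all require a summable minorant, at least locally. In that case $X_f=X$ by Lemma 2.5(a) below. For independent samples, the minorant can be weakened by grouping the observations, as was done by Kiefer and Wolfowitz [7] and Perlman [8].

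For uniform convergence, Peskir and Weber [9] give exact criteria in terms of a fixed transformation. Adams and Nobel [10] and van Handel [3] treat bounded classes under all ergodic processes. Bracketing, as used in [3], does not reach the new cases covered here, because the minimum of finitely many summable lower brackets is a summable minorant. The form of Theorem 2.3(b), generic failure in every isomorphism class, appears in the work of Adams and Nobel [11] on the uniform mean ergodic theorem for families of sets. To our knowledge, condition (C) and its necessity are new.

Two elementary lemmas will be used throughout.

**Lemma 2.5.**

(a) *If $g$ is summable and $f(\xi,x)\ge g(\xi)$ for all $x\in D$ and all $\xi$ outside one null set, then every level below $Eg$ is certified on $D$.*

(b) *If $P(A)>0$ and $f=\infty$ on $A\times D$, then every level is certified on $D$.*

(c) *A level certified on each of finitely many sets is certified on every subset of their union, and so is every lower level.*

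*Proof.* In (a), put $\kappa=Eg-\alpha$, $G=(g-Eg)/\kappa$ and $(s,\lambda)=(1,\kappa)$. In (b), put $G=1_A/P(A)-1$ and $(s,\lambda)=(0,1)$. In (c), concatenate the vectors $G$, pad the multipliers with zeros and take the union of the null sets. Lowering $\alpha$ preserves (3) because $s\ge0$. □

**Lemma 2.6.** *Let $\alpha$ be certified on $D$ by means of $G$ and $N$. If $\mu$ is a probability measure with finite support in $\Xi\setminus N$ and $|\mu G|<1$, then $\mu f\ge\alpha$ on $D$.*

*Proof.* Suppose $\mu f(x)<\alpha$ for some $x\in D$. At the support points $\xi_k$, choose reals $t_k>f(\xi_k,x)$ whose $\mu$-average $t$ is less than $\alpha$. Averaging (3) gives $s(t-\alpha)\ge|\lambda|(1-|\mu G|)$. This forces $s=0$ and $\lambda=0$, which is excluded. □

## 3 Stochastic Programs with Recourse

Consider a two-stage program with first stage cost $q_1$, first stage feasible set $S_1\subset\mathbb R^n$ and recourse cost

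$$
Q(\xi,x)=\inf_y\{q_2(\xi,y)\mid y\in S_2(\xi,x)\}.
$$

It has the form (1), with $f=q_1+Q$ on $\Xi\times S_1$ and $f=\infty$ elsewhere. Relatively complete recourse is not assumed.

**Theorem 3.1.** *Suppose that this $f$ is a convex or separable random lsc function on a standard nonatomic space, that $S_1$ is compact and that $\inf Ef$ is finite. The following are equivalent.*

(a) *Some level is certified on $S_1$.*

(b) *For every ergodic $\varphi$, almost surely $\inf E^\nu f\to\inf Ef$ and every cluster point of minimizers of the $E^\nu f$ minimizes $Ef$.*

(c) *For every ergodic $\varphi$, one has $\liminf_\nu(\inf E^\nu f)>-\infty$ with positive probability.*

*Proof.* Under (a), Lemma 2.5(b,c) gives $X_f=\mathbb R^n$, so $E^\nu f\xrightarrow{e}Ef$ almost surely. All effective domains lie in the compact set $S_1$, and (b) follows from [12, Theorem 7.31]. Clearly (b) implies (c). Under (c), Theorem 2.3(b) forces $X_f=\mathbb R^n$. A finite subcover of $S_1$ and Lemma 2.5(c) then give (a). □

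Nobel [13] showed that a uniform law of large numbers need not pass from independent to ergodic samples. The next example shows the same for epi-convergence in a linear program.

**Example 3.2.** Let $P$ be uniform on $\Xi=(0,1)^2$. A quantity $x$ is committed for sale at the price $1/\xi_1$ and must be delivered within the capacity $\xi_2$:

$$
f(\xi,x)=\begin{cases}-x/\xi_1&\text{if }0\le x\le\xi_2,\\ \infty&\text{otherwise.}\end{cases}
$$

Then $Ef(0)=0$ and $Ef=\infty$ elsewhere.

For independent samples $\xi^k$, the Borel–Cantelli lemma gives $\min_{k\le\nu}\xi^k_2\le2\nu^{-1}\log\nu$ eventually. The strong law gives

$$
\sum_{k\le\nu}1/\xi_1^k\le\Big(\sum_{k\le\nu}(\xi_1^k)^{-2/3}\Big)^{3/2}=O(\nu^{3/2}).
$$

So the domains of the sample averages shrink to $\{0\}$ and their minima tend to $0$. The sample averages therefore epi-converge to $Ef$ almost surely.

However, $0\notin X_f$. Suppose that $G$ certifies a level near $0$. For small $x>0$, the event $B=\{\xi_2\ge x\}$ satisfies $|E\{G\mid B\}|<1$. Integrating (3) over $B$ rules out $s=0$. But $s>0$ would give $-x/\xi_1$ a summable minorant on $B$, which is impossible. By Theorem 2.3(b), the sampled optimal values have lower limit $-\infty$ almost surely for a generic ergodic $\varphi$.

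Now replace the capacity by $\max\{\xi_2-\frac12,0\}$. There is still no summable minorant near $0$. Yet Lemma 2.5, applied to $\{0\}$ and to its complement, gives $X_f=\mathbb R$. For this problem every ergodic sample is consistent.

We next show that the assumption on $f$ in Theorem 2.3(b) cannot simply be dropped. The construction uses induced constraints that are sensitive to null sets, in the spirit of the counterexample in [10, Sect. 1.2].

Let $\Xi=[0,1)$ with Lebesgue measure, and let $M\subset\mathbb N$ contain the divisors of each of its elements. For $j\in M$ put $x_j(\xi)=j^{-1}(1,\ j\xi\bmod1)\in\mathbb R^2$. Define

$$
f_M(\xi,0)=0,\qquad f_M(\xi,x_j(\xi))=-j^2\,1_{[1-1/j,\,1)}(\xi)\quad(j\in M),
$$

and $f_M=\infty$ elsewhere. Each $f_M(\xi,\cdot)$ has a compact domain and vanishes at all but finitely many points of it. So $f_M$ is a Borel random lsc function. Moreover, $Ef_M(0)=0$ and $Ef_M=\infty$ elsewhere.

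**Proposition 3.3.** *If $M$ is infinite, then* (C) *fails for $f_M$. On the other hand, $E^\nu f_M\xrightarrow{e}Ef_M$ almost surely for every ergodic $\varphi$ if and only if $M$ contains no infinite chain for divisibility.*

*Proof.* Let $M$ be infinite, and suppose that $G$ and $N$ certify $\alpha$ near $0$. Let $\mu_{j,\xi}$ be uniform on the coset $\xi+j^{-1}\mathbb Z$ modulo $1$. The Riemann sums $\xi\mapsto\mu_{j,\xi}G$ tend to $EG=0$ in $L^1$. So for large $j\in M$ some coset misses $N$ and has $|\mu_{j,\xi}G|<1$. Lemma 2.6 then gives $\alpha\le\mu_{j,\xi}f_M(x_j(\xi))=-j$, which is false for large $j$.

Now let $\varphi$ be ergodic. Almost every orbit is infinite; fix such an orbit. If $E^\nu f_M\ne Ef_M$, then for some $j\in M$ the numbers $j\varphi^k(\xi)$, $1\le k\le\nu$, agree modulo $1$. The least positive integer $d_\nu$ with this property divides $j$, so $d_\nu\in M$. If this happens for infinitely many $\nu$, these $d_\nu$ form a chain for divisibility. The chain is infinite because the orbit is. Thus, if $M$ has no infinite chain, $E^\nu f_M=Ef_M$ eventually.

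Conversely, let $1=j_0<j_1<\cdots$ be a chain in $M$. Expand $\xi=\sum_{i\ge1}a_i/j_i$ with digits $0\le a_i<j_i/j_{i-1}$. Let $\varphi$ be the odometer, which adds $1$ to $a_1$ and carries to the right; it is ergodic. Let $\nu_i$ be the first $k\ge1$ with $\varphi^k(\xi)\ge1-1/j_i$, i.e., with the first $i$ digits maximal. Then $\nu_i\le j_i$ and $\nu_i\to\infty$ almost surely.

The points $\varphi(\xi),\dots,\varphi^{\nu_i}(\xi)$ have the same digits beyond the $i$-th. Hence, at $x=x_{j_i}(\varphi(\xi))$,

$$
E^{\nu_i}f_M(x)=-j_i^2/\nu_i\le-j_i .
$$

These points $x$ tend to $0$, so the lower epi-limit at $0$ is $-\infty$. □

When $M$ consists of $1$ and the primes, the conclusion of [1] therefore holds without (C).

In fact, no criterion of the form "there exists a point of a Polish space satisfying a Borel condition" can decide this conclusion for all the $f_M$. To see this, assign distinct primes to the finite sequences of integers. Given a tree on $\mathbb N$, let $M$ consist of the products over the finite sets of pairwise comparable nodes of the tree. Then $M\in\{0,1\}^{\mathbb N}$ depends continuously on the tree, and it has an infinite chain exactly when the tree has an infinite branch. The set of trees without infinite branches is not analytic [14, Sect. 27.A].

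## 4 Regression with Unknown Scale

Unbounded multipliers arise naturally in M-estimation. Let $\xi=(\zeta,\eta)\in\mathbb R^n\times\mathbb R$ and $x=(b,\sigma)\in X=\mathbb R^n\times[0,\infty)$. Up to a constant, the negative log-likelihood for linear regression with Cauchy errors is

$$
f(\xi,x)=\log\big(\sigma^2+(\eta-\langle b,\zeta\rangle)^2\big)-\log\sigma\qquad(\sigma>0).
$$

Its lsc extension to $\sigma=0$ equals $-\infty$ if $\eta=\langle b,\zeta\rangle$, and $\infty$ otherwise.

The theorems of [1,4–6] do not apply in general. For instance, let $\zeta\equiv1$ and let $\bar b$ lie in the support of $\eta$. Then the infimum of $f(\xi,\cdot)$ over any neighborhood of $(\bar b,0)$ is $-\infty$ with positive probability. Condition (C) nevertheless follows from the familiar restriction on exact fits, cf. [15], with no moment assumption.

**Proposition 4.1.** *If $P\{\eta=\langle b,\zeta\rangle\}<\frac12$ for every $b$, then $X_f=X$. Consequently, the sample averages epi-converge almost surely to $Ef$ for every stationary ergodic process with marginal $P$.*

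*Proof.* Since $f\ge\log\sigma$, the points with $\sigma>0$ belong to $X_f$. Given $\bar b$, choose $r\in(0,1)$ so small that

$$
A=\{|\eta-\langle\bar b,\zeta\rangle|\ge r(1+|\zeta|)\}
$$

satisfies $\kappa:=2P(A)-1>0$. Put $G=(2\cdot1_A-1)/\kappa-1$, so that $EG=0$.

Let $|b-\bar b|<r$. Then $|\eta-\langle b,\zeta\rangle|\ge r$ on $A$. For $0<\sigma<1$ and $\lambda=\kappa\log(1/\sigma)$, it follows that

$$
f(\xi,x)\ge2\log r+(2\cdot1_A(\xi)-1)\log(1/\sigma)=2\log r+|\lambda|+\lambda G(\xi).
$$

For $\sigma=0$, one has $f=\infty$ on $A$ and $1+G<0$ off $A$, so $(s,\lambda)=(0,1)$ is a multiplier. Thus $2\log r$ is certified near $(\bar b,0)$. The last assertion follows from Theorem 7.1 and Birkhoff's theorem. □

## 5 Probabilistic Framework

For Borel $D\subset X$, the function $\xi\mapsto\inf_Df(\xi,\cdot)$ is measurable by the projection theorem, since $\mathcal S$ is complete. For a finite measurable partition $\mathcal A$ of $\Xi$, put

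$$
\|\mu-P\|_{\mathcal A}=\sum_{A\in\mathcal A}|\mu(A)-P(A)|.
$$

On a standard nonatomic space, the elements of $\operatorname{Aut}(P)$ are taken modulo null sets. The group carries the weak topology. A base of neighborhoods of the identity consists of the sets $\{\theta\mid P\{a\circ\theta\ne a\}<\varepsilon\}$, with $a$ measurable and finitely valued. We use the following classical facts [14, 17.46], [16].

- $\operatorname{Aut}(P)$ is a Polish group, and its ergodic elements form a dense $G_\delta$.
- For measurable $h:\Xi\to\overline{\mathbb R}$, the map $\varphi\mapsto h\circ\varphi^k$ is continuous for convergence in probability.
- If the corresponding cells of two finite partitions have equal probabilities, some element of $\operatorname{Aut}(P)$ maps the first partition onto the second.
- (Rokhlin's lemma.) For ergodic $T\in\operatorname{Aut}(P)$, $p\in\mathbb N$ and $\varepsilon>0$, there is an event $F$ such that $F,TF,\dots,T^{p-1}F$ are disjoint and have total probability greater than $1-\varepsilon$.

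Four further results will be needed.

**Purification** [17]. Let $P$ be nonatomic, let $\psi_0,\dots,\psi_r\ge0$ be measurable with sum $1$, and let $H$ be a summable vector function. Then there is a partition $B_0,\dots,B_r$ with $\int_{B_j}H\,dP=E\{\psi_jH\}$ for all $j$.

**Yosida–Hewitt decomposition** [18]. Every positive linear functional $\ell$ on $L^\infty(P)$ has the form $\ell(h)=E\{gh\}+\ell_s(h)$, with $g\ge0$ summable and $\ell_s$ positive. Moreover, there are events $Z_i$ with $P(Z_i)\to0$ such that $\ell_s(h)=0$ whenever $h$ vanishes on some $Z_i$.

**Kellerer's duality theorem** [19, Theorem 2.14]. Let $\Xi$ be Polish and $L\subset\Xi^k$ analytic. Suppose $\Pi(L)\le c$ for every probability measure $\Pi$ all of whose marginals equal $P$, and let $c'>c$. Then there are summable $g_1,\dots,g_k$ and a null set $N$ such that $\sum_iEg_i\le c'$ and $\sum_ig_i(\xi_i)\ge1_L(\xi_1,\dots,\xi_k)$ on $(\Xi\setminus N)^k$.

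**Komlós' theorem** [20]. A bounded sequence in $L^1(P)$ has a subsequence whose Cesàro means converge almost surely to a summable function.

We also need a standard consequence of Rokhlin's lemma.

**Lemma 5.1.** *Let the space be standard nonatomic and $T\in\operatorname{Aut}(P)$ ergodic. Let $w$ be a finitely valued random variable, $(p_0,\dots,p_r)$ a probability vector, $\nu\in\mathbb N$ and $\delta>0$. Then there is a partition $C_0,\dots,C_r$, independent of $w$ and with $P(C_j)=p_j$, such that $\omega,T\omega,\dots,T^\nu\omega$ lie in the same cell with probability greater than $1-\delta$.*

*Proof.* Take a Rokhlin tower of height $p>2\nu/\delta$ whose complement has probability less than $\delta/2$. Divide its base according to the values of $(w,w\circ T,\dots,w\circ T^{p-1})$. Cut each piece in the proportions $p_0,\dots,p_r$, and assign the whole column above the $j$-th part to $C_j$. Outside the tower, cut each level set of $w$ in the same proportions.

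Every level set of $w$ is then divided in these proportions, which gives independence. The last property holds at all points of the tower below its top $\nu$ levels. □

## 6 Certified Levels of Random Lsc Functions

We first show that a certified level, however low, can be raised locally to any level below $Ef$. The last step of the argument is the scalarization by local infima used in [1].

**Lemma 6.1.** *If $\bar x\in X_f$, then every real $\beta<Ef(\bar x)$ is certified on some neighborhood of $\bar x$.*

*Proof.* Let $G$ and $N$ certify $\alpha$ on a neighborhood $V$ of $\bar x$, and choose multipliers with $s\in\{0,1\}$. Fix $c>0$ with $\alpha+c/2\ge\beta$. Let $D$ be the set of $x\in V$ whose multiplier has $s=0$ or $|\lambda|\ge c$. For $x\in D$, (3) yields

$$
s(t-\beta)\ge s(t-\alpha)-|\lambda|/2\ge|\lambda/2|+\langle\lambda/2,\,2G(\xi)\rangle .
$$

So $\beta$ is certified on $D$.

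For $x\in V\setminus D$ and $\xi\notin N$, one has $f(\xi,x)\ge h(\xi):=\alpha-c|G(\xi)|$. Let $\pi_i(\xi)$ be the infimum of $f(\xi,\cdot)$ over the open ball $\mathbb B(\bar x,1/i)$. The summable functions

$$
g_i=\max\{h,\min\{\pi_i,i\}\}
$$

increase to $\max\{h,f(\cdot,\bar x)\}$ by lower semicontinuity. By monotone convergence, $Eg_i>\beta$ for some $i$. Lemma 2.5(a) certifies $\beta$ on $(V\setminus D)\cap\mathbb B(\bar x,1/i)$, and Lemma 2.5(c) completes the proof. □

Call a level *weakly certified* on $D$ if Definition 2.1 holds with a null set $N=N_x$ that may depend on $x$. The next two lemmas remove this dependence. They are the only places where separability and convexity are used.

**Lemma 6.2.** *If $f$ is separable, a level that is weakly certified on an open set $V$ is certified on $V$.*

*Proof.* Let $N$ be the union of $N_0$ and the sets $N_{x'}$ for $x'\in V\cap R$. Normalize the multipliers to lie in the compact set $\Sigma=\{(s,\lambda)\mid s\ge0,\ s+|\lambda|=1\}$.

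Fix $x\in V$. Each pair $(\xi,t)$ with $\xi\notin N$ and $t>f(\xi,x)$ defines, through the inequality in (3), a closed subset of $\Sigma$. Given finitely many such pairs $(\xi_i,t_i)$, some $x'\in V\cap R$ satisfies $f(\xi_i,x')<t_i$ for all $i$. Its multiplier lies in all the corresponding closed sets. By compactness, the whole family has a common point, and this point is a multiplier for $x$. □

**Lemma 6.3.** *If $f$ is convex, a level that is weakly certified on a neighborhood of $\bar x$ is certified on some neighborhood of $\bar x$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Take $\bar x=0$ and put $C(\xi)=\{x\mid f(\xi,x)<\infty\}$.

If $0\notin\operatorname{cl}C(\xi)$ with positive probability, Lemma 2.5(b) applies to a small ball around $0$. So assume that $0\in\operatorname{cl}C(\xi)$ almost surely, and let

$$
K(\xi)=\{v\mid\langle v,x\rangle\le0\text{ for all }x\in C(\xi)\}.
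$$

This is a measurable closed-valued mapping [12, 14.12 and 14.28].

For a subspace $W$, let $A_W(v,\varepsilon)$ be the event that $K(\xi)\cap W$ meets $\mathbb B(v,\varepsilon)$. Let $U_W$ be the set of unit vectors $v\in W$ such that $P(A_W(v,\varepsilon))>0$ for every $\varepsilon>0$. The remaining unit vectors of $W$ are covered by countably many balls whose events are null. Hence, almost surely, every unit vector of $K(\xi)\cap W$ belongs to $U_W$.

*Case 1: for some subspace $W\ne\{0\}$, every nonzero $d\in W$ satisfies $\langle v,d\rangle>0$ for some $v\in U_W$.*

By compactness, there are $v_1,\dots,v_p\in U_W$ and $\varepsilon>0$ with $\max_i\langle v_i,d\rangle>\varepsilon|d|$ for all nonzero $d\in W$. Let $x\notin W^\perp$, let $d$ be its projection on $W$, and choose $i$ with $\langle v_i,d\rangle>\varepsilon|d|$. For $\xi\in A_W(v_i,\varepsilon)$, some $v\in K(\xi)\cap W$ has $\langle v,x\rangle=\langle v,d\rangle>0$. Thus $f(\xi,x)=\infty$ on this event.

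By Lemma 2.5(b,c), every level is certified on $\mathbb R^n\setminus W^\perp$. Apply the induction hypothesis to the restriction of $f$ to $W^\perp$, and use Lemma 2.5(c) again.

*Case 2: every subspace $W\ne\{0\}$ contains some $d\ne0$ with $\langle v,d\rangle\le0$ for all $v\in U_W$.*

We show that $f$ is separable, so that Lemma 6.2 applies. Start from $W_1=\mathbb R^n$, choose such a vector $d_i$ in $W_i$, and put $W_{i+1}=W_i\cap d_i^\perp$. This produces an orthogonal basis $d_1,\dots,d_n$. Let $\Gamma$ be the set of $v\ne0$ whose first nonzero coordinate in this basis is negative. The set $\Gamma$ is convex and does not contain $0$. Off a null set $N_0$, one has $0\in\operatorname{cl}C(\xi)$ and $K(\xi)\setminus\{0\}\subset\Gamma$.

Let $\xi_1,\dots,\xi_k\notin N_0$. The convex hull of the unit vectors in $\bigcup_iK(\xi_i)$ is a compact, possibly empty, subset of $\Gamma$. So there is a vector $d$ with $\langle v,d\rangle<0$ for all nonzero $v\in\bigcup_iK(\xi_i)$.

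Each $C(\xi_i)$ has nonempty interior, for otherwise $K(\xi_i)$ would contain a line. The ray $\{\tau d\mid\tau>0\}$ meets this interior, for otherwise separation would give a nonzero $v\in K(\xi_i)$ with $\langle v,d\rangle\ge0$. Since $0\in\operatorname{cl}C(\xi_i)$, the point $z=\tau d$ is interior to all the $C(\xi_i)$ when $\tau>0$ is small.

Now let $V$ be open and let $x\in V$ satisfy $f(\xi_i,x)<t_i$ for all $i$. By convexity, the points of the segment $(x,z]$ close to $x$ lie in $V$, satisfy the same inequalities, and are interior to all the $C(\xi_i)$. (If $x=z$, use $x$ itself.) A convex function is upper semicontinuous on the interior of its domain. So the system has a solution in $V\cap\mathbb Q^n$, and $f$ is separable. □

We now describe what happens when a level is not certified. Fix $D\subset X$ and $\alpha\in\mathbb R$. Call a probability measure $\mu$ *low* if, for some $x\in D$, the function $f(\cdot,x)$ is $\mu$-essentially bounded above and $\mu f(x)<\alpha$. The next lemma uses the standard separation argument for moment problems.

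**Lemma 6.4.** *Let $H:\Xi\to\mathbb R^m$ be summable and $\varepsilon>0$.*

(a) *If $\alpha$ is not weakly certified on $D$, there is a low $\mu$ with a bounded density with respect to $P$ such that $|\mu H-EH|<\varepsilon$.*

(b) *If $\alpha$ is not certified on $D$ and $N$ is a null set, there is a low $\mu$ with finite support in $\Xi\setminus N$ such that $|\mu H-EH|<\varepsilon$.*

*Proof.* Put $G=(H-EH)/\varepsilon$, and suppose that no such $\mu$ exists. Fix $x\in D$. Consider the measures $\mu$ of the stated kind under which $f(\cdot,x)$ is essentially bounded above. Let $K_x$ be the set of pairs $(\mu G,t)$ with $\mu$ such a measure and $t>\mu f(x)$ real. This set is convex, and it misses the open convex set $O=\{(z,t)\mid|z|<1,\ t<\alpha\}$.

If $K_x$ is empty, then $f(\cdot,x)=\infty$ almost surely in case (a), and off $N$ in case (b). Any multiplier then works. Otherwise, separation gives $(s,\lambda)\ne0$ such that

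$$
st-\langle\lambda,z\rangle\ \ge\ \sup_{(z',t')\in O}\big(st'-\langle\lambda,z'\rangle\big)\qquad\text{for all }(z,t)\in K_x .
$$

The supremum is finite. Hence $s\ge0$ and the supremum equals $s\alpha+|\lambda|$.

In case (b), Dirac measures give (3). In case (a), fix a rational $t$ and take $\mu=P(\cdot\mid B)$ for all nonnull $B\subset\{f(\cdot,x)<t\}$. This shows that the inequality in (3) holds almost surely on $\{f(\cdot,x)<t\}$. There are countably many rational $t$, and $s\ge0$, so (3) holds off a null set $N_x$. In both cases the hypothesis is contradicted. □

The main step is to fit many low measures together under $P$. An approximation of $P$ in $L^1$ would not be enough. With no minorant, a small excess of mass could carry all of the negative cost. We therefore separate in $L^\infty$ and then eliminate the singular part of the separating functional. Singular functionals of this kind also occur in the duality theory for induced constraints [21].

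**Proposition 6.5.** *Let $P$ be nonatomic and suppose that $\alpha$ is not weakly certified on $D$. Let $\mathcal A$ be a finite partition and $\delta>0$. Then there are a partition $B_0,\dots,B_r$, points $x_1,\dots,x_r\in D$ and finitely valued real random variables $u_1,\dots,u_r$ such that $P(B_0)<\delta$ and, for $j\ge1$,*

$$
P(B_j)>0,\qquad\|P(\cdot\mid B_j)-P\|_{\mathcal A}<\delta,\qquad f(\cdot,x_j)\le u_j\ \text{ a.s. on }B_j,\qquad E\{u_j\mid B_j\}<\alpha .
$$

*Proof.* Let $\mathcal L$ be the set of bounded densities $q$ of low measures $\mu$ with $\|\mu-P\|_{\mathcal A}<\delta$. It is nonempty by Lemma 6.4(a). For each $q\in\mathcal L$, truncating from below and rounding upward gives $x\in D$ and a finitely valued real $u$ such that

$$
\text{(4)}\qquad f(\cdot,x)\le u\ \text{ a.s. on }\{q>0\},\qquad E\{qu\}<\alpha .
$$

We claim that the convex hull of $\mathcal L$ meets the open convex set

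$$
O=\{h\in L^\infty\mid\operatorname{ess\,sup}h<1+\delta\}.
$$

If not, there is a nonzero continuous linear functional $\ell$ with $\ell(h)\le\ell(q)$ for all $h\in O$ and $q\in\mathcal L$. Since $O$ contains all nonpositive functions, $\ell$ is positive. Normalize it so that $\ell(1)=1$. Then $\ell\ge1+\delta$ on $\mathcal L$.

Take $g$ and $Z_i$ from the Yosida–Hewitt decomposition of $\ell$; note that $Eg\le1$. Lemma 6.4(a), applied to $H=(g,(1_A)_{A\in\mathcal A})$, gives $q\in\mathcal L$ with $E\{qg\}<1+\delta$. For large $i$, put

$$
q^i=q1_{\Xi\setminus Z_i}\big/E\{q1_{\Xi\setminus Z_i}\}.
$$

These densities are uniformly bounded and tend to $q$ in probability. By (4), they belong to $\mathcal L$ for large $i$. Since $q^i$ vanishes on $Z_i$,

$$
\ell(q^i)=E\{q^ig\}\to E\{qg\}<1+\delta .
$$

This contradiction proves the claim.

Thus $\sum_{j=1}^r\tau_jq_j\le1+\delta$ almost surely, for some $q_j\in\mathcal L$ and weights $\tau_j>0$ with sum $1$. Choose $x_j$ and $u_j$ for $q_j$ as in (4). Put

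$$
\psi_j=\tau_jq_j/(1+\delta)\quad(j\ge1),\qquad\psi_0=1-\sum_{j\ge1}\psi_j .
$$

Apply purification to the vector formed by all the functions $1_A$, $u_j$ and $1_{\{q_j=0\}}$. The resulting partition has $P(B_0)=\delta/(1+\delta)$. For $j\ge1$, it satisfies $P(B_j)=\tau_j/(1+\delta)$, $B_j\subset\{q_j>0\}$ up to a null set, $P(A\mid B_j)=E\{q_j1_A\}$ and $E\{u_j\mid B_j\}=E\{q_ju_j\}$. These relations give the required properties. □

The counterpart for finite samples needs only that $\alpha$ is not certified.

**Proposition 6.6.** *In the setting of Theorem 2.4, suppose that $\alpha$ is not certified on the Borel set $D$. Let $\mathcal A$ be a finite Borel partition and $\delta\in(0,1)$. Then there is a finite random sample, each point of which has law $P$, whose empirical measure $\mu$ satisfies $\inf_D\mu f<\alpha$ and $\|\mu-P\|_{\mathcal A}<\delta$ with probability greater than $1-\delta$.*

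*Proof.* Let $L_k\subset\Xi^k$ be the set of tuples whose empirical measure satisfies the two inequalities. It is symmetric. It is also analytic, being the projection of a Borel subset of $\Xi^k\times X$.

Suppose the assertion fails for every sample size $k$. Apply Kellerer's theorem to $L_k$ with $c=1-\delta$ and $c'=1-\delta/2$, and let $g^k$ be the sum of the $k$ functions obtained. Averaging over cyclic permutations shows that, when all coordinates lie outside a null set,

$$
\frac1k\sum_{i=1}^kg^k(\xi_i)\ge1_{L_k}(\xi_1,\dots,\xi_k),\qquad\text{while}\quad Eg^k\le1-\delta/2 .
$$

Constant tuples show that $g^k\ge0$ almost surely. So the $g^k$ are bounded in $L^1$.

By Komlós' theorem, the Cesàro means of a subsequence of $(g^{k!})$ converge to a summable $g$ off a null set $N$. We take $N$ to contain all the earlier null sets. Fatou's lemma gives $Eg\le1-\delta/2$.

By Lemma 6.4(b), there is a probability measure $\mu$ with finite support in $\Xi\setminus N$ such that

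$$
\inf_D\mu f<\alpha,\qquad\|\mu-P\|_{\mathcal A}<\delta,\qquad\mu g<1 .
$$

These inequalities are strict, so we may assume that the weights of $\mu$ are rational. Then $\mu$ is the empirical measure of a tuple in $L_{k!}$ for all large $k$. Hence $\mu g^{k!}\ge1$ for these $k$. Since $\mu$ has finite support outside $N$, it follows that $\mu g\ge1$, a contradiction. □

## 7 Proof of the Ergodic Theorem

Sufficiency follows from a deterministic statement, which reduces epi-convergence to countably many scalar limits.

**Theorem 7.1.** *For every random lsc function $f$ there are a null set $N$ and a countable family $\mathcal G$ of summable functions with the following property. If $\mu^\nu$ are probability measures with finite support in $\Xi\setminus N$, and $\mu^\nu g\to Eg$ for all $g\in\mathcal G$, then*

$$
\text{e-limsup}\,\mu^\nu f\le Ef\ \text{ on }X,\qquad\text{e-liminf}\,\mu^\nu f\ge Ef\ \text{ on }X_f .
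$$

*Under* (C), *it follows that $\mu^\nu f\xrightarrow{e}Ef$.*

*Proof.* Consider the countably many pairs $(V,\beta)\in\mathcal V\times\mathbb Q$.

If $\inf_VEf<\beta$, choose $x\in V$ with $Ef(x)<\beta$. For large $i$, the function $g=\max\{f(\cdot,x),-i\}$ is summable and $Eg<\beta$. Put $g$ in $\mathcal G$ and $\{g=\infty\}$ in $N$. Then

$$
\limsup_\nu\inf_V\mu^\nu f\le\lim_\nu\mu^\nu g<\beta .
$$

Hence $\limsup_\nu\inf_V\mu^\nu f\le\inf_VEf$ for all $V\in\mathcal V$, which gives the first inequality.

If $\beta$ is certified on $V$, put the components of a corresponding $G$ in $\mathcal G$ and its null set in $N$. Then $\mu^\nu G\to0$, and Lemma 2.6 gives $\inf_V\mu^\nu f\ge\beta$ for large $\nu$. By Lemma 6.1, for each $x\in X_f$ and each rational $\beta<Ef(x)$, this applies to some $V\in\mathcal V$ containing $x$. This gives the second inequality.

Under (C), one has $Ef=-\infty$ off $X_f$, so the second inequality holds on all of $X$. □

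For necessity, we arrange that the orbit stays for a long time in one of the sets $B_j$ of Proposition 6.5. Assume that the space is standard nonatomic. For $D\subset X$, $\alpha\in\mathbb R$ and $l\in\mathbb N$, let $\mathcal U(D,\alpha,l)$ be the set of $\varphi\in\operatorname{Aut}(P)$ for which there are $\nu\ge l$ and a finite nonempty $F\subset D$ with

$$
P\Big\{\min_FE^\nu f<\alpha\Big\}>1-2^{-l}.
$$

**Proposition 7.2.** *The set $\mathcal U=\mathcal U(D,\alpha,l)$ is open. If $\alpha$ is not weakly certified on $D$ and $T\in\operatorname{Aut}(P)$ is ergodic, then $\{\theta\mid\theta T\theta^{-1}\in\mathcal U\}$ is open and dense.*

*Proof.* Fix $\nu$ and $F$. The array $(f(\varphi^k(\cdot),x))_{k\le\nu,\,x\in F}$ depends continuously on $\varphi$, in probability. With the convention $\infty-\infty=\infty$, the arrays $(t_{k,x})$ satisfying $\min_x\nu^{-1}\sum_kt_{k,x}<\alpha$ form an open subset of $\overline{\mathbb R}^{\,\nu|F|}$. So the probability in the definition of $\mathcal U$ is lsc in $\varphi$. Thus $\mathcal U$ is open, and so is its preimage under $\theta\mapsto\theta T\theta^{-1}$.

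For density, it suffices to find $\theta$ arbitrarily close to the identity. Indeed, applying this to $\theta_0T\theta_0^{-1}$ gives elements $\theta\theta_0$ close to any given $\theta_0$.

Let $a$ be a finitely valued random variable, $\mathcal A$ its partition, and $0<\delta<2^{-l}/3$. We construct $\theta$ with $P\{a\circ\theta\ne a\}<2\delta$ and $\theta T\theta^{-1}\in\mathcal U$. Take $B_j$, $x_j$ and $u_j$ from Proposition 6.5.

For each $j\ge1$ there is a pair of finitely valued random variables $(a_j,v_j)$ such that

- the law of $(a_j,v_j)$ under $P$ is the law of $(a,u_j)$ under $P(\cdot\mid B_j)$;
- $P\{a_j\ne a\}<\delta$.

To obtain $a_j$, modify $a$ on a set of probability $\frac12\|P(\cdot\mid B_j)-P\|_{\mathcal A}$. To obtain $v_j$, cut each level set of $a_j$ in the required proportions. Both steps are possible because $P$ is nonatomic.

Since $Ev_j<\alpha$, Birkhoff's theorem gives $\nu\ge l$ such that

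$$
\Omega_1=\Big\{\frac1\nu\sum_{k=1}^\nu v_j\circ T^k<\alpha\ \text{ for }j=1,\dots,r\Big\}
$$

has probability greater than $1-\delta$.

Apply Lemma 5.1 with this $\nu$, with $w=(a,a_1,v_1,\dots,a_r,v_r)$ and with $p_j=P(B_j)$. It gives a partition $C_0,\dots,C_r$ and an event $\Omega_2$, of probability greater than $1-\delta$, on which $\omega,T\omega,\dots,T^\nu\omega$ share a cell. By independence, for $j\ge1$ and every value $y$,

$$
P\big(C_j\cap\{(a_j,v_j)=y\}\big)=P\big(B_j\cap\{(a,u_j)=y\}\big).
$$

Choose $\theta\in\operatorname{Aut}(P)$ that maps each set on the left onto the set on the right, and $C_0$ onto $B_0$. Then, almost surely on $C_j$ with $j\ge1$,

$$
a(\theta\omega)=a_j(\omega),\qquad f(\theta\omega,x_j)\le u_j(\theta\omega)=v_j(\omega).
$$

Using independence again,

$$
P\{a\circ\theta\ne a\}\le P(C_0)+\sum_{j\ge1}P(C_j)\,P\{a_j\ne a\}<2\delta .
$$

Let $\varphi=\theta T\theta^{-1}$. For almost every $\omega\in\Omega_1\cap\Omega_2\cap C_j$ with $j\ge1$, the point $\xi=\theta\omega$ satisfies

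$$
\frac1\nu\sum_{k=1}^\nu f(\varphi^k(\xi),x_j)=\frac1\nu\sum_{k=1}^\nu f(\theta T^k\omega,x_j)\le\frac1\nu\sum_{k=1}^\nu v_j(T^k\omega)<\alpha .
$$

These points $\xi$ have total probability greater than $1-3\delta$. Hence $\varphi\in\mathcal U$, with $F=\{x_1,\dots,x_r\}$. □

*Proof of Theorem 2.3.* (a) Take $N$ and $\mathcal G$ from Theorem 7.1. For almost every $\xi$, no point $\varphi^k(\xi)$ lies in $N$. By Birkhoff's theorem, almost surely the averages of every $g\in\mathcal G$ along the orbit tend to $Eg$. Apply Theorem 7.1 to the empirical measures of the orbit.

(b) Let $\mathcal V_0$ consist of the sets $V\in\mathcal V$ that are not contained in $X_f$. By Lemma 6.2 or Lemma 6.3, no level is weakly certified on such a set. Put

$$
\mathcal U_\infty=\bigcap_{V\in\mathcal V_0}\ \bigcap_{l\in\mathbb N}\mathcal U(V,-l,l).
$$

This is a $G_\delta$ set. Let $T\in\operatorname{Aut}(P)$ be ergodic. By Proposition 7.2 and Baire's theorem, $\theta T\theta^{-1}\in\mathcal U_\infty$ for a dense set of $\theta$. In particular, $T$ lies in the closure of $\mathcal U_\infty$. Since the ergodic transformations form a dense $G_\delta$, so do the ergodic elements of $\mathcal U_\infty$. They include a conjugate of every ergodic $T$.

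Let $\varphi\in\mathcal U_\infty$ and $V\in\mathcal V_0$. There are $\nu_l\ge l$ with

$$
P\Big\{\inf_VE^{\nu_l}f<-l\Big\}>1-2^{-l}.
$$

By the Borel–Cantelli lemma, almost surely $\liminf_\nu\inf_VE^\nu f=-\infty$ for all $V\in\mathcal V_0$. If $x\notin X_f$, every $V\in\mathcal V$ containing $x$ belongs to $\mathcal V_0$. So the lower epi-limit at $x$ is $-\infty$.

Finally, if (C) fails, some $x\notin X_f$ has $Ef(x)>-\infty$. For these $\varphi$, epi-convergence then fails at $x$ almost surely. □

*Proof of Theorem 2.4.* Suppose that (C) holds and that the scheme is admissible. Take $N$ and $\mathcal G$ from Theorem 7.1. Almost surely no sample point lies in $N$. By a diagonal argument, every subsequence has a further subsequence along which $P^\nu g\to Eg$ almost surely for all $g\in\mathcal G$. Theorem 7.1 gives almost sure epi-convergence along it.

Conversely, let $\bar x\notin X_f$ with $Ef(\bar x)>-\infty$. Let $\mathcal A_\nu$ be increasing finite partitions that generate the Borel field of $\Xi$. Apply Proposition 6.6 with $D=\mathbb B(\bar x,1/\nu)$, $\alpha=-\nu$, $\mathcal A=\mathcal A_\nu$ and $\delta=2^{-\nu}$. Place the resulting samples on a product space. By the Borel–Cantelli lemma, almost surely for all large $\nu$,

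$$
\inf_{\mathbb B(\bar x,1/\nu)}P^\nu f<-\nu,\qquad\|P^\nu-P\|_{\mathcal A_\nu}<2^{-\nu}.
$$

The second inequality gives $P^\nu g'\to Eg'$ almost surely whenever $g'$ is constant on the cells of some $\mathcal A_l$. Such functions are dense in $L^1(P)$. Since every sample point has law $P$, the expectation of $|P^\nu(g-g')|$ is at most $E|g-g'|$. Hence the scheme is admissible.

By the first inequality, almost surely both epi-limits of $P^\nu f$ at $\bar x$ equal $-\infty$. So no subsequence epi-converges to $Ef$. □
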